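# How Much Server Momentum Does Federated Learning Need to Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model on devices whose data may differ arbitrarily, so a convergence guarantee should assume nothing about how they differ. Huo et al. stated such a guarantee for federated averaging (FedAvg) on smooth non-convex problems with Robbins–Monro step sizes, and proposed server momentum (FedMom) as a separate improvement. We show that the guarantee fails for FedAvg and for every constant momentum, and that increasing momentum restores it: one explicit schedule converges for every Robbins–Monro sequence. We also determine how much momentum is needed. Let the step size decay like $t^{-a}$ and let the momentum $\beta_t$ satisfy $1-\beta_t\asymp t^{-b}$, where $1/2<a\le1$ and $0\le b\le1$. Then FedMom converges on every problem if and only if $2a+\max\{a,b\}>2$. In that region, for $a,b<1$, its worst-case rate is $\Theta(T^{\max\{a,b\}-1})$. Outside it, two clients in five dimensions can drive the loss to infinity.

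## 1 Introduction

In federated learning [1], a server repeatedly sends a model to a few devices, each device trains it on private data, and the server combines the results. The server cannot inspect the data, so it cannot check an assumption that the devices are similar.

Huo, Yang, Gu, Carin and Huang [2] addressed two basic questions about this procedure. Does FedAvg converge on non-convex problems without any similarity assumption? And does momentum on the server help? They assumed smooth client losses, bounded local sampling variance, and a lower bound on the global loss. They concluded that FedAvg converges whenever its decreasing step sizes satisfy the Robbins–Monro conditions [3]
$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.\tag{1}$$
Their bound for FedMom has the same order as their bound for FedAvg, so their evidence for momentum was experimental.

The analysis in [2] has a gap. Its descent lemma replaces $\langle\nabla f(w_t),\sum_k\frac{n_k}{n}\nabla f_k(w^k_{t,h})\rangle$ by $\sum_k\frac{n_k}{n}\langle\nabla f_k(w_t),\nabla f_k(w^k_{t,h})\rangle$. At the first local step, these differ by exactly the variance of the client gradients. Later analyses add an assumption that controls this variance, or they change what the clients do.

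We keep the original assumptions and the original clients, and find that the two questions are linked: the guarantee holds when the server uses enough momentum. Write $\Gamma_t=\sum_{s<t}\gamma_s$, and let $\theta_t$ be the damping of the server, which is roughly $1-\beta_t$. The deciding quantity is
$$\Gamma_t^2\lambda_t,\qquad\text{where }\lambda_t=\min\{\gamma_t,\theta_t\}.$$
We prove the following.

- **Enough momentum gives convergence.** For regular schedules, FedMom converges on every problem if $\Gamma_t^2\lambda_t\to0$ (Theorem 2). The choice $\theta_t=\gamma_t/\Gamma_{t+1}$ works for every sequence satisfying (1), monotone or not, and uses no problem constants (Corollary 1).
- **Less momentum is not enough.** If the steps decay polynomially and $\Gamma_t^2\lambda_t$ stays away from zero, there is a problem on which the gradient norm never falls below $1$ (Theorem 1).
- **The rates are tight, and the larger steps are useful.** We find the exact non-convex rate for power-law schedules (Theorem 3). Among power laws that converge on all problems, those with increasing momentum are polynomially faster on convex problems (Proposition 1).

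To our knowledge, no earlier result shows that momentum alone turns divergence into convergence on smooth non-convex problems at the same vanishing effective step sizes.

## 2 Related Works

**Federated Learning.** With $K$ clients holding $n_1,\dots,n_K$ samples and $n=\sum_kn_k$, the goal is
$$\min_{w\in\mathbb R^d}\ f(w):=\sum_{k=1}^K\frac{n_k}{n}f_k(w).$$
Most analyses of FedAvg bound the dissimilarity of client gradients [4]. The closest result without this bound is by Wang, Huang, Johansson and Pu [5]. They prove convergence under (1) with partial participation, provided that *every* $f_k$ is bounded below, as Khaled and Richtárik [6] assume for SGD. That condition is not in [2]. It can fail, for example, in least squares when clients perturb their Gram matrices. Control variates [4] and momentum inside the local steps [7] also remove dissimilarity bounds, but they modify the clients.

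**Unbounded Noise.** Under smoothness alone, the variance caused by client sampling can grow quadratically with the distance from $w_0$. This is the Blum–Gladyshev noise model [8]. Fazla et al. [9] show that its non-convex oracle complexity is $\Theta(\epsilon^{-6})$. Upadhyay et al. [10] study normalized methods in this model, and Wu [11] gives finite-horizon bounds for ordinary SGD. Our convergence theorem also holds in this model, without normalization or growing batches.

**Momentum.** Server momentum is widely used [2, 12, 13]. Its known non-convex bounds typically match those of SGD [2, 14], and constant momentum does not remove the effect of heterogeneity under cyclic participation [15]. The description of momentum as iterate averaging is known [16, 17, 18], and our universal schedule is the weighted averaging of [16, 17]. Gadat et al. [19] study long-memory momentum on coercive losses.

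Our counterexample uses the drift of SGD along a valley of minimizers, which Li, Wang and Arora [20] computed and showed need not be a gradient field. Drori and Shamir [21] used noise to offset descent along a linear coordinate in their finite-horizon lower bounds.

**Table 1.** Convergence on all problems when $\gamma_t\propto(t+1)^{-a}$ and $1/2<a\le1$.

| Server rule | Damping $\theta_t$ | Converges |
|---|---|---|
| FedAvg | $1$ | iff $a>2/3$ |
| Constant momentum | $1-\beta$ | iff $a>2/3$ |
| Increasing momentum | $\propto(t+1)^{-b}$, $b\le1$ | iff $a>\min\{2/3,\,1-b/2\}$ |
| Nesterov's schedule | $2/(t+2)$ | always |
| Step-weighted schedule | $\gamma_t/\Gamma_{t+1}$ | always, and for every sequence (1) |

## 3 Federated Averaging with Server Momentum

We first describe the family of algorithms and put its members on a common scale. We then show that they diverge when the momentum is too small.

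### 3.1 Algorithm Description

Fix the number $M$ of active clients, the number $H$ of local steps, a server rate $\eta>0$, step sizes $\gamma_t>0$, and damping parameters $\theta_t\in(0,1]$.

> **Algorithm 1: FedMom with a momentum schedule**
>
> Set $v_0=w_0$. For $t=0,1,\dots$:
> 1. Draw a uniform set $S_t$ of $M$ clients, independently of the past.
> 2. Each $k\in S_t$ sets $w^k_{t,0}=w_t$ and takes $H$ steps $w^k_{t,h+1}=w^k_{t,h}-\gamma_t\nabla f_k(w^k_{t,h},\xi)$ with fresh samples $\xi$.
> 3. The server forms $g_t=\sum_{k\in S_t}\frac{n_k}{n}(w_t-w^k_{t,H})$.
> 4. With $\beta_t=\theta_{t+1}(1-\theta_t)/\theta_t$, it sets $v_{t+1}=w_t-\eta\theta_tg_t$ and $w_{t+1}=v_{t+1}+\beta_t(v_{t+1}-v_t)$.

The choice $\theta_t\equiv1$ is FedAvg. The choice $\theta_t\equiv1-\beta$ is the FedMom of [2] with server rate $\eta(1-\beta)$. The choice $\theta_t=2/(t+2)$ gives Nesterov's schedule $\beta_t=t/(t+3)$.

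### 3.2 Momentum Only Moves the Point Where Gradients Are Taken

Define
$$\alpha_t=\frac{\eta MH}{K}\gamma_t,\quad A_t=\sum_{s<t}\alpha_s,\quad d_t=\frac{\eta g_t}{\alpha_t},\quad u_t=\frac{w_t-v_t}{\theta_t},\quad z_t=v_t+u_t.$$
Step 4 becomes
$$v_{t+1}=v_t+\theta_t(u_t-\alpha_td_t),\qquad u_{t+1}=(1-\theta_t)(u_t-\alpha_td_t),\qquad z_{t+1}=z_t-\alpha_td_t.\tag{2}$$
Thus $z_{t+1}=z_t-\eta g_t$ for every schedule, which is the FedAvg recursion. The points $v_t$ and $w_t$ are convex combinations of $z_0,\dots,z_t$ with deterministic weights, and $\|z_t-w_t\|\le\|u_t\|$. All schedules are therefore compared at the same effective step size.

**Difficulty of the Analysis:** The noise grows as the model moves, and the noise can make the model move. Heuristically, at distance $r$ a round injects energy of order $\gamma_t\lambda_tr^2$, while reaching distance $r$ by round $t$ costs energy of order $r^2/\Gamma_t$. The two balance when $\Gamma_t^2\lambda_t$ is of order one. Theorems 1 and 2 make this precise.

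### 3.3 Divergence Analysis

We call a problem *admissible* if it satisfies the assumptions of [2].

**Assumption 1 (Local Noise).** Stochastic gradients are unbiased, and $\mathbb E_\xi\|\nabla f_k(w,\xi)-\nabla f_k(w)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness and Lower Bound).** Each $\nabla f_k$ is $L$-Lipschitz, and $f\ge f_{\inf}>-\infty$.

As in [2], the algorithm *converges* if $\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2\to0$. We take $w_0=0$, write $[w]=(1+\|w\|^2)^{1/2}$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Step sizes always satisfy (1).

**Lemma 1.** *On an admissible problem,*
$$\mathbb E_t\|w^k_{t,h}-w_t\|^2\le C\gamma_t^2[w_t]^2,\qquad\|\mathbb E_td_t-\nabla f(w_t)\|\le C\gamma_t[w_t],\qquad\mathbb E_t\|d_t\|^2\le C[w_t]^2,$$
*where $C$ depends only on $L,\sigma,H,K/M,\sup_t\gamma_t$ and $\max_k\|\nabla f_k(0)\|$.*

*Proof.* For the analysis, let every client run its local steps, independently of $S_t$. The numbers $r_h=(\mathbb E_t\|w^k_{t,h}-w_t\|^2)^{1/2}$ satisfy $r_0=0$ and
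$$r_{h+1}\le(1+L\gamma_t)r_h+\gamma_t(\|\nabla f_k(w_t)\|+\sigma).$$
Since $\|\nabla f_k(w)\|\le C[w]$, this gives the first bound. The other two follow from it, because
$$d_t=\frac KM\sum_{k\in S_t}\frac{n_k}{n}\cdot\frac1H\sum_{h<H}\nabla f_k(w^k_{t,h},\xi)$$
and each client is selected with probability $M/K$. ∎

The counterexample is a valley whose cross-section rotates about the direction of the noise. In the next lemma, $U$ is the valley and $\phi$ is the position along it. The corrected position $\phi+Q$ never decreases under gradient flow, and near the valley floor it increases on average under noise in the direction $\mathbf 1=(1,1,1)$.

**Lemma 2.** *There are smooth functions $U\ge0$ and $Q$ of $(\phi,y)\in\mathbb R\times\mathbb R^3$ that are periodic in $\phi$, vanish with their gradients at $y=0$, and equal $\|y\|$ and $-C_1\|y\|$ respectively for $\|y\|\ge2$. With $\mu=\min\{1,\|y\|\}$ and absolute constants $C,C_1$, they satisfy*
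$$-\partial_\phi U-\langle\nabla Q,\nabla U\rangle\ge\mu^4,\qquad\mathbf 1^\top\nabla_y^2Q\,\mathbf 1\ge\tfrac1{15}-C\mu^2,\qquad|\partial_\phi Q|\le C\mu^2,\qquad|Q|\le C\|y\|.$$

*Proof.* Let $D_0=\frac13\operatorname{diag}(1,2,3)$ and
$$J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad P_0=\begin{pmatrix}0&1/3&-1/2\\1/3&0&1/5\\-1/2&1/5&0\end{pmatrix}.$$
Then $J\mathbf 1=0$, $\mathbf 1^\top P_0\mathbf 1=1/15$, and $JD_0-D_0J+D_0P_0+P_0D_0=0$. Hence $D(\phi)=e^{\phi J}D_0e^{-\phi J}$ and $P(\phi)=e^{\phi J}P_0e^{-\phi J}$ satisfy
$$D'+DP+PD=0,\qquad\mathbf 1^\top P\,\mathbf 1=1/15.\tag{3}$$
Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $r=\|y\|$, set
$$U=\tfrac12\chi(r)\,y^\top Dy+(1-\chi(r))r,\qquad Q_0=\tfrac12\chi(r)\,y^\top Py,\qquad G=\tfrac18\chi(r)r^4+(1-\chi(r))r,$$
and $Q=Q_0-C_1G$.

The function $-\partial_\phi U-\langle\nabla Q_0,\nabla U\rangle$ is bounded. For $r\le1$ its quadratic terms cancel by (3), leaving $-\partial_\phi Q_0\,\partial_\phi U$. It is therefore at least $-C_2\mu^4$ everywhere, for some constant $C_2$.

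For $r\le2$ we have $\frac12y^\top Dy\le r$ and $r^4/8\le r$. Together with $\chi'\le0$, this gives $\partial_rU\ge\mu/3$ and $G'\ge\mu^3/2$. Taking $C_1=6(C_2+1)$ proves the first inequality. The others follow from (3) and the formulas for $r\le1$, and from the boundedness of the derivatives of $Q$ for $r\ge1$. ∎

**Theorem 1.** *Let $1\le M<K$, $H\ge1$, $\eta>0$ and $\delta>0$. Let $\gamma_t$ be nonincreasing and satisfy (1), with $(t+1)^{\bar a}\gamma_t$ nondecreasing for some $\bar a<1$. Let $\theta_t\in(0,1]$ be any sequence such that*
$$\liminf_{t\to\infty}\Gamma_t^2\lambda_t>0.$$
*Then there is an admissible problem on $\mathbb R^5$, with equal weights, $\sigma=0$ and $f\ge0$, on which with probability at least $1-\delta$,*
$$\|\nabla f(w_t)\|\ge1\ \text{ for all }t\qquad\text{and}\qquad f(w_t)\to\infty.$$

*Proof.* We will choose a large $B\ge1$, a small $\varepsilon\le1/20$, a large $\Lambda$ and a large round $t_0$, in this order. Constants $C$ depend on none of the four. Constants in $O(\cdot)$ may depend on $B,\varepsilon,\Lambda$ but not on $t_0$. A term $o(1)$ tends to zero as $t_0\to\infty$, uniformly over $t\ge t_0$.

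**Step 1: four coordinates of the problem.** The hypotheses give $A_t\asymp t\alpha_t$, and $A_{t'}/A_t\ge(t'/t)^{1-\bar a}/C$ for $t'\ge t\ge1$. So rounds with comparable $A_t$ have comparable $t$ and comparable $\alpha_t$. Since $\alpha_t^2$ is nonincreasing and summable, $t\alpha_t^2\to0$. Thus, for large $t$,
$$\alpha_tA_t=o(1),\qquad\theta'_t:=\min\{\alpha_t,\theta_t\}\ge\frac1{CA_t^2}.\tag{4}$$

Let $\bar\alpha(x)=\alpha_t$ for $A_t\le x<A_{t+1}$, and let $\varphi$ be a smooth probability density supported in $[1,2]$. Define
$$\rho(x)=c\Lambda^2[x]^2\int\bar\alpha([x]r)\varphi(r)\,dr.$$
Changing variables and differentiating $\varphi$ gives $|\rho^{(j)}(x)|\le C\rho(x)/[x]^j$ for $j\le3$. By (4), $\inf\rho>0$ and $\rho(x)/[x]\to0$ as $|x|\to\infty$. We fix $c$, independently of $\Lambda$, so that for large $t$,
$$300\le\frac{\alpha_t\Lambda^2x^2}{\rho(x)}\le C\qquad\text{when }A_t/2\le x\le4A_t.\tag{5}$$

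Let $\phi(x)=\int_0^x1/\rho$. For $G\in\{U,Q\}$ put $G^\rho(x,y)=\rho(x)G(\phi(x),\hat y)$, where $\hat y=y/\rho(x)$. Then
$$\nabla_yG^\rho=\nabla_yG,\qquad\partial_xG^\rho=\partial_\phi G+\rho'\,\big(G-\langle\hat y,\nabla_yG\rangle\big).$$
Both $\partial_\phi G$ and the last bracket vanish for $\|\hat y\|\ge2$. Differentiating further, wherever $\rho(x)\le|x|$ we get
$$\|\nabla G^\rho-(\nabla G)(\phi,\hat y)\|\le C\rho/|x|,\qquad\|\nabla^jG^\rho\|\le C\rho^{1-j}\quad(j=1,2,3).\tag{6}$$
The remaining values of $x$ form a bounded set. So $U^\rho$ has bounded gradient and Hessian on $\mathbb R^4$.

Put $x_*=6A_{t_0}$ and $q(x)=1-\chi(x/x_*)$. Choose a smooth $V$ with $|V'|\le5$ and $|V''|\le C/x_*$, such that $V'=-5$ for $x\le2x_*$ and $V'=5$ for $x\ge3x_*$. Then
$$10q(x)^2-V'(x)\ge5\quad\text{for all }x.\tag{7}$$
Define
$$\bar f=BU^\rho+V(x),\qquad\psi=\Lambda\,q(x)\,\chi(\|y\|/x)\,x\langle\mathbf 1,y\rangle,$$
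with $\psi=0$ for $x\le x_*$. By scaling, $\|\nabla^2\psi\|\le C\Lambda$.

Client $k$ receives the loss $\bar f+c_k\psi$, where $\sum_kc_k=0$. Because $M<K$, we can choose the $c_k$ so that $\zeta_t=\frac1M\sum_{k\in S_t}c_k$ has mean $0$ and variance $1$. We analyze this problem on $\mathbb R^4$ first, writing $z_t=(x_t,y_t)$.

**Step 2: three barriers.** On the half-line $y=0$, $x\le x_*$, every client has gradient $(-5,0)$. Hence $z_t=(5A_t,0)$ for $t\le t_0$. By (2) and (4),
$$\|u_{t_0}\|\le5\max_{s<t_0}\alpha_s/\theta_s=o(A_{t_0}).$$
Put $\rho_t=\rho(A_t)$, and define
$$F(x,y)=x+Q^\rho(x,y),\qquad N_t=(\rho_t^2+\|u_t\|^2)^{1/2},\qquad X_t=F(z_t)-\varepsilon N_t,$$
$$Z^1_t=\log_2\frac{2A_t}{X_t},\qquad Z^2_t=\frac{2\|y_t\|}{\varepsilon x_t}-1,\qquad Z^3_t=\frac{20\|u_t\|}{\varepsilon x_t}-1.$$
All three $Z^i$ are negative at $t_0$. Let $\tau$ be the first later round at which one of them exceeds $1$.

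For $t_0\le t<\tau$ we have $\|y_t\|\le\varepsilon x_t$, $\|u_t\|\le\varepsilon x_t/10$ and $X_t\ge A_t$. Also $|Q^\rho|\le C\|y\|$ and $\rho_t=o(A_t)$. For small $\varepsilon$ it follows that
$$x_t\ge0.9A_t,\qquad|X_t-x_t|\le x_t/10.$$
By Lemma 1 with $\sigma=0$, the local iterates lie within $O(\alpha_tx_t)$ of $w_t$. Therefore
$$d_t=\nabla\bar f(w_t)+\zeta_t\nabla\psi(w_t)+O(\alpha_tx_t),\qquad\|\nabla\bar f(w_t)\|\le CB,\qquad\|d_t\|=O(x_t).\tag{8}$$

Each $Z^i_{t+1}$ is nondecreasing in $\|u_{t+1}\|$. In bounding it from above, we may thus replace $u_{t+1}$ by $(1-\theta'_t)(u_t-\alpha_td_t)$, and we do so through Step 4. After this replacement, $x_t,y_t,u_t$ and $X_t$ change by $O(\alpha_tx_t)$ in one round. In particular $x_{t+1}$ and $X_{t+1}$ are positive, and each $Z^i$ changes by $O(\alpha_t)$. We claim that
$$\mathbb E_tZ^i_{t+1}\le Z^i_t+O(\alpha_t^2)\qquad\text{whenever }t<\tau\text{ and }Z^i_t>0.\tag{9}$$

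Suppose (9) holds, and let $W_t=\sum_i(Z_t^i)_+^2$. The inequality $(Z+\Delta)_+^2\le Z_+^2+2Z_+\Delta+\Delta^2$ gives $\mathbb E_tW_{t+1}\le W_t+O(\alpha_t^2)$ before $\tau$. Since $W_{t_0}=0$ and $W_\tau>1$,
$$\Pr(\tau<\infty)=O\Big(\sum_{t\ge t_0}\alpha_t^2\Big)\le\delta\tag{10}$$
for large $t_0$.

**Step 3: proof of (9) for $i=2,3$.** Suppose $Z^2_t>0$, and let $y'$ be the $y$-part of $w_t$. Then $\|y'-y_t\|\le\|y_t\|/5$ and $\|y'\|\ge0.4\varepsilon x_t$. For large $t_0$ this puts $w_t$ in the region where $U^\rho=\|y\|$, so $\nabla\bar f(w_t)=(V',By'/\|y'\|)$. By (8) and Taylor's formula, the expected change of $\|y_t\|/x_t$ is at most
$$\frac{\alpha_t}{x_t}\Big(5\varepsilon-\frac B2\Big)+O(\alpha_t^2)\le O(\alpha_t^2).$$

If $Z^3_t>0$, the expected change of $\|u_t\|/x_t$ is at most $-\varepsilon\theta'_t/20+O(\alpha_t/x_t)+O(\alpha_t^2)$. By (4), $\alpha_t/x_t=o(A_t^{-2})=o(\theta'_t)$, which proves (9).

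**Step 4: proof of (9) for $i=1$.** Now $X_t<2A_t$, so $0.9A_t\le x_t\le2.3A_t$. Hence (5) applies, $\rho(x_t)/\rho_t\in[1/C,C]$, and $\alpha_tx_t=o(1)$. Put
$$\mu=\min\{1,\|y_t\|/\rho(x_t)\},\qquad\mu'=\min\{1,\|u_t\|/\rho_t\}.$$
Expand $F$ to second order at $z_t$. By (5), (6) and (8), the cubic remainder is $O(\alpha_t^3x_t^3/\rho_t^2)=o(\alpha_t)$. Replacing $d_t$ by $\zeta_t\nabla\psi(w_t)$ in the quadratic term costs $O(\alpha_t^2x_t/\rho_t)=o(\alpha_t)$. Thus
$$\mathbb E_tF(z_{t+1})-F(z_t)=-\alpha_t\langle\nabla F(z_t),\nabla\bar f(w_t)\rangle+\frac{\alpha_t^2}{2}\nabla\psi(w_t)^\top\nabla^2F(z_t)\nabla\psi(w_t)+o(\alpha_t).$$

For the first term, (6) and $|V''(x)|\le C/x$ give $\|\nabla\bar f(w_t)-\nabla\bar f(z_t)\|\le CB\mu'$. By Lemma 2 and (6), the term is at least
$$\alpha_t\big(B\mu^4-V'(x_t)-C\mu^2-CB\mu'-o(1)\big).$$
For the second term, $\nabla\psi(w_t)$ is within $C\Lambda\varepsilon x_t$ of $\nabla\psi(x_t,0)=(0,\Lambda q(x_t)x_t\mathbf 1)$. By Lemma 2, (5) and (6), the term is at least
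$$\alpha_t\big(10q(x_t)^2-C\mu^2-C\varepsilon\big).$$

To bound $N_{t+1}$, use $\|\mathbf a+\mathbf b\|\le\|\mathbf a\|+\langle\mathbf a,\mathbf b\rangle/\|\mathbf a\|+\|\mathbf b\|^2/(2\|\mathbf a\|)$ with
$$\mathbf a=\big(\rho_t,(1-\theta'_t)u_t\big),\qquad\mathbf b=\big(\rho_{t+1}-\rho_t,\,-(1-\theta'_t)\alpha_td_t\big).$$
We have $\rho_{t+1}-\rho_t=o(\alpha_t)$ and
$$\rho_t\le\|\mathbf a\|\le N_t-\frac{\theta'_t\|u_t\|^2}{2N_t}\le N_t-\frac{\theta'_t\rho_t\mu'^2}{3}.$$
By (4) and (5), $\theta'_t\rho_t\ge\Lambda^2\alpha_t/C$. Using (5) and (8) for the terms in $\mathbf b$, we obtain
$$\mathbb E_tN_{t+1}-N_t\le\alpha_t\big(-\Lambda^2\mu'^2/C+CB\mu'+C+o(1)\big).$$

Combining these bounds with (7), and minimizing over $\mu$ and $\mu'$,
$$\begin{aligned}\frac{\mathbb E_tX_{t+1}-X_t}{\alpha_t}&\ge5+(B\mu^4-C\mu^2)-C\varepsilon+\Big(\frac{\varepsilon\Lambda^2}{C}\mu'^2-CB\mu'\Big)-o(1)\\&\ge5-\frac CB-C\varepsilon-\frac{CB^2}{\varepsilon\Lambda^2}-o(1).\end{aligned}$$
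Choosing $B,\varepsilon,\Lambda,t_0$ in turn makes the last line at least $2$. The expected change of $\ln(A_t/X_t)$ is then at most $\alpha_t/A_t-2\alpha_t/X_t+O(\alpha_t^2)\le O(\alpha_t^2)$. This proves (9), and hence (10).

**Step 5: the fifth coordinate.** Add a constant to $V$ so that
$$V(x)\ge5\max\{x,0\}+A_{t_0}+H\gamma_0+1.$$
Take a smooth $\omega\ge0$ with $0\le\omega'\le1$, bounded $\omega''$, and $\omega(r)=r$ for $r\ge1$. The final client losses are
$$f_k(x,y,s)=BU^\rho(x,y)+\omega(V(x)-s)+c_k\psi(x,y).$$
Their Hessians are bounded independently of $t_0$, and their average is nonnegative.

Run this problem and the four-dimensional one with the same sets $S_t$, on the event $\tau=\infty$. Since $-1\le\partial_sf_k\le0$, every point at which a gradient is taken in round $t$ has $s\le A_t+H\gamma_0$. In the four-dimensional run, these points have $x\ge0.8A_t$ when $t\ge t_0$.

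By induction over the gradient evaluations, $V(x)-s\ge1$ at all of them, so $\omega$ acts as the identity and the two runs agree in $(x,y)$. Consequently $\partial_sf(w_t)=-1$ for all $t$, and $f(w_t)\ge3A_t$ for $t\ge t_0$. ∎

Lowering finitely many step sizes shifts $A_t$ by a constant. This preserves (4), and (5) on the range $[0.8A_t,3A_t]$ that the proof uses, so the same $L$ works with a larger $t_0$. The example therefore survives any cap $\gamma_t\le c/L$. With $\theta_t\equiv1$ and $\gamma_t\asymp t^{-a}$, $1/2<a\le2/3$, it disproves the Robbins–Monro corollary in Section 3.3 of [2].

## 4 Federated Momentum with Growing Memory

### 4.1 Algorithm Description

By Theorem 1, slowly decaying steps require $\theta_t$ to fall below $\Gamma_t^{-2}$. A schedule that will suffice in all cases is
$$\theta_t=\frac{\gamma_t}{\Gamma_{t+1}},\qquad\text{that is,}\qquad\beta_t=\frac{\gamma_{t+1}\Gamma_t}{\gamma_t\Gamma_{t+2}}.\tag{11}$$
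It gives $v_T=\sum_{t<T}\gamma_tz_{t+1}/\Gamma_T$. The clients, the communication and the server's vector storage are the same as in [2].

More generally, call $m_t=\alpha_t/\theta_t$ the *memory* of the server. A schedule is *regular* if one of the following holds:

- $m_t$ has a finite limit;
- $m_t$ is eventually nondecreasing, tends to infinity, and $m_t-m_{t-1}=O(\alpha_t)$.

All schedules in Table 1 are regular. Constant momentum has $m_t\to0$, and (11) has $m_t=A_{t+1}$ for any step sizes.

### 4.2 Convergence Analysis

We evaluate the loss at a point between $v_t$ and $z_t$, which moves toward $v_t$ as the memory grows. Let $\ell=20L$. Put $\kappa_t=1/(1+\ell m)$ if $m_t\to m<\infty$, and $\kappa_t=1/(1+\ell m_{t-1})$ otherwise. Define
$$p_t=v_t+\kappa_tu_t,\qquad\mathcal E_t=f(p_t)-f_{\inf}+\frac{\ell\kappa_t}{2}\|u_t\|^2,$$
$$\mathcal G_t=\alpha_t\kappa_t\|\nabla f(p_t)\|^2,\qquad\mathcal K_t=\ell\kappa_t\theta_t\|u_t\|^2,\qquad R_t=\alpha_t^2\kappa_t\big([p_t]^2+\|u_t\|^2\big).$$
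The factor $\kappa_t$ in the noise term $R_t$ is the gain from momentum.

**Lemma 3.** *Consider an admissible problem and a regular schedule. There is a constant $C_0$ such that, for all large $t$,*
$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\tfrac14(\mathcal G_t+\mathcal K_t)+C_0R_t,\tag{12}$$
$$\mathbb E_t[p_{t+1}]^2\le[p_t]^2+8[p_t]\sqrt{\alpha_t(\mathcal G_t+\mathcal K_t)}+C_0R_t.\tag{13}$$
*Moreover $\alpha_t\kappa_t\asymp\lambda_t$, $\ \alpha_t\kappa_t\|\nabla f(w_t)\|^2\le2(\mathcal G_t+\mathcal K_t)$, and $f(w_t)-f_{\inf}\le2\mathcal E_t$.*

*Proof.* We omit the index $t$ and write $\kappa_+=\kappa_{t+1}$. By (2),
$$p_{t+1}-p=\nu u-\kappa'\alpha d,\qquad\kappa'=\theta+(1-\theta)\kappa_+,\qquad\nu=\theta(1-\kappa_+)-(\kappa-\kappa_+).$$
For large $t$ we have
$$\kappa_+\le\kappa\le1,\qquad\theta\le\kappa,\qquad\kappa'=(1+o(1))\kappa,\qquad\alpha\kappa\asymp\lambda,$$
$$\ell\alpha\kappa\le2\theta,\qquad|\nu|\le2\ell\alpha\kappa,\qquad\nu=\ell\alpha\kappa+o(\kappa\sqrt{\alpha\theta}).\tag{14}$$
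To check these relations, recall that $\alpha\to0$ and consider three cases.

- If $m_t\to0$, then $\kappa=\kappa'=1$, $\nu=0$ and $\alpha=o(\theta)$.
- If $m_t\to m\in(0,\infty)$, then $\theta\sim\alpha/m$ and $\nu=\theta\ell m\kappa\sim\ell\alpha\kappa$.
- If $m_t\to\infty$, then $\theta=o(\alpha)$ and $\theta(1-\kappa_+)=\ell\alpha\kappa_+$. Also $\kappa-\kappa_+=\ell(m_t-m_{t-1})\kappa\kappa_+=O(\theta\kappa)$. Hence $\theta\sim\ell\alpha\kappa$ and $\nu=\ell\alpha\kappa+O(\theta\kappa)$.

Since $w-p=(\theta-\kappa)u$, we have $\|w-p\|\le\kappa\|u\|$ and $[w]\le[p]+\|u\|$. Put $e=\nabla f(w)-\nabla f(p)$. By (14),
$$\alpha(\ell\kappa\|u\|)^2\le2\mathcal K,\qquad\alpha\|e\|^2\le\mathcal K/200.\tag{15}$$

Lemma 1 gives $\mathbb E_t\|p_{t+1}-p\|^2\le CR$ and $\|\mathbb E_td-\nabla f(p)-e\|\le C\alpha[w]$. By smoothness and $\|\nabla f(p)\|\le C[p]$,
$$\mathbb E_tf(p_{t+1})\le f(p)+\nu\langle\nabla f(p),u\rangle-\kappa'\alpha\langle\nabla f(p),\nabla f(p)+e\rangle+CR.$$
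By (2) and $\kappa_+(1-\theta)^2\le\kappa(1-\theta)$,
$$\frac{\ell\kappa_+}{2}\mathbb E_t\|u_{t+1}\|^2\le\frac{\ell\kappa}{2}\|u\|^2-\frac{\mathcal K}{2}-(1-\theta)\ell\alpha\kappa\langle u,\nabla f(p)+e\rangle+CR.$$

Add the two inequalities. By (14), the total coefficient of $\langle\nabla f(p),u\rangle$ is $o(\kappa\sqrt{\alpha\theta})$, so that term is $o(\mathcal G+\mathcal K)$. By (15), the two terms containing $e$ are at most $(\mathcal G+\mathcal K)/14$ and $\mathcal K/10$. Finally, $\kappa'\alpha\|\nabla f(p)\|^2=(1+o(1))\mathcal G$. Since $\frac12-\frac1{14}-\frac1{10}>\frac14$, we obtain (12).

Next, (14) and (15) give
$$\|\nu u-\kappa'\alpha(\nabla f(p)+e)\|\le3\sqrt{\alpha\mathcal K}+2\sqrt{\alpha\mathcal G}\le4\sqrt{\alpha(\mathcal G+\mathcal K)}.$$
Expanding $[p_{t+1}]^2$ proves (13).

The bound on $\nabla f(w)$ follows from (15). For the last claim, smoothness and $\|\nabla f(p)\|^2\le2L(f(p)-f_{\inf})$ give
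$$f(w)-f_{\inf}\le2(f(p)-f_{\inf})+L\kappa^2\|u\|^2\le2\mathcal E.\qquad∎$$

To control $R_t$, we add a decreasing multiple of $[p_t]^2$ to the energy. Its coefficient must solve a Riccati inequality. The hypothesis below is a discrete form of Hille's non-oscillation condition [22] for that inequality.

**Theorem 2.** *Let $\gamma_t$ satisfy (1), let the schedule be regular, and suppose that*
$$\Gamma_t\sum_{s\ge t}\gamma_s\lambda_s\to0.\tag{16}$$
*This holds in particular if $\Gamma_t^2\lambda_t\to0$. Then on every admissible problem,*
$$\sum_{t=0}^\infty\lambda_t\,\mathbb E\|\nabla f(w_t)\|^2\le C,\qquad\sup_t\mathbb Ef(w_t)-f_{\inf}\le C.$$
*Moreover $\sum_t\lambda_t=\infty$, so Algorithm 1 converges, and $\liminf_t\|\nabla f(w_t)\|=0$ almost surely. The constant $C$ depends only on the schedules, $\eta$, $f(0)-f_{\inf}$ and the parameters in Lemma 1.*

*Proof.* Define
$$\pi_t=\frac1{512A_t}+2C_0\sum_{s\ge t}\alpha_s^2\kappa_s.$$
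By (16) and $\alpha_s\kappa_s\asymp\lambda_s$, we have $\pi_t\le1/(256A_t)\le1$ for large $t$. Therefore
$$\pi_t-\pi_{t+1}\ge\frac{\alpha_t}{512A_{t+1}^2}+2C_0\alpha_t^2\kappa_t\ge128\alpha_t\pi_{t+1}^2+2C_0\alpha_t^2\kappa_t.\tag{17}$$

Let $\Phi_t=\mathcal E_t+\pi_t[p_t]^2$. Add $\pi_{t+1}$ times (13) to (12), and use
$$8\pi_{t+1}[p_t]\sqrt{\alpha_t(\mathcal G_t+\mathcal K_t)}\le\tfrac18(\mathcal G_t+\mathcal K_t)+128\alpha_t\pi_{t+1}^2[p_t]^2.$$
By (17), the resulting coefficient of $[p_t]^2$ is at most $\pi_t$. The remaining part of the noise term is $2C_0\alpha_t^2\kappa_t\|u_t\|^2\le C\alpha_t^2\Phi_t$. Hence, from some deterministic round on,
$$\mathbb E_t\Phi_{t+1}\le(1+C\alpha_t^2)\Phi_t-\tfrac18(\mathcal G_t+\mathcal K_t).$$

Lemma 1 and (2) bound the second moments in the finitely many earlier rounds. Since $\prod_t(1+C\alpha_t^2)<\infty$, both $\sup_t\mathbb E\Phi_t$ and $\sum_t\mathbb E(\mathcal G_t+\mathcal K_t)$ are finite. The last part of Lemma 3 now gives the two stated bounds.

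Regularity implies $m_t=O(A_{t+1})$, so $\lambda_t\ge\gamma_t/(C\Gamma_{t+1})$. Thus $\sum_{t<T}\lambda_t\ge(\log\Gamma_T)/C$ for large $T$, which diverges. The series $\sum_t\lambda_t\|\nabla f(w_t)\|^2$ is almost surely finite, and the almost sure claim follows.

Finally, $\sum_{s\ge t}\gamma_s/\Gamma_s^2=O(1/\Gamma_t)$, so $\Gamma_t^2\lambda_t\to0$ implies (16). ∎

The clients enter this proof only through the last two bounds of Lemma 1. The theorem therefore also holds for any unbiased gradient oracle with Blum–Gladyshev noise.

**Corollary 1.** *For every positive sequence satisfying (1), FedMom with schedule (11) converges on every admissible problem, and*
$$\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2=O(1/\log\Gamma_T).$$

*Proof.* The schedule is regular, and the left side of (16) is at most $\Gamma_t\sum_{s\ge t}\gamma_s^2/\Gamma_{s+1}\le\sum_{s\ge t}\gamma_s^2\to0$. The rate follows from the lower bound on $\sum_{t<T}\lambda_t$ above. ∎

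**Corollary 2.** *Let $M<K$, $\gamma_t=\gamma_0(t+1)^{-a}$ and $\theta_t=\theta_0(t+1)^{-b}$, with $1/2<a\le1$, $0\le b\le1$ and $0<\theta_0\le1$. Then FedMom converges on every admissible problem if and only if*
$$2a+\max\{a,b\}>2.$$
*In that case $\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2=O(T^{\max\{a,b\}-1})$.*

*Proof.* The memory is proportional to $(t+1)^{b-a}$, so the schedule is regular. For $a<1$ we have $\Gamma_t^2\lambda_t\asymp t^{2-2a-\max\{a,b\}}$, and for $a=1$ it tends to zero. Theorems 1 and 2 give the equivalence. The rate follows because $\lambda_t$ is nonincreasing. ∎

Nesterov's schedule is also regular and has $\Gamma_t^2\theta_t\to0$ for every $a\in(1/2,1]$. So for $1/2<a\le2/3$, it converges on the very problem on which FedAvg, with the same step sizes, sends the loss to infinity.

## 5 Comparison of Schedules

We now show that the rate in Corollary 2 is tight, and then show what the larger step sizes gain.

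### 5.1 Non-Convex Problems

**Theorem 3.** *Take the schedules of Corollary 2 with $a,b<1$. For every large $T$ there is a one-dimensional problem with identical clients, $\sigma=0$, $L=1$, $|f'(0)|\le1$ and $f(0)-f_{\inf}\le4$, on which*
$$\frac1T\sum_{t<T}f'(w_t)^2\ge cT^{\max\{a,b\}-1},$$
*where $c>0$ does not depend on $T$.*

*Proof.* Use equal weights, and let $\epsilon=A_T^{-1/2}$. Let $f_0(x)=-\epsilon x$ for $x\le3/\epsilon$, continued with second derivative $1/2$ until it is flat. On $f_0$, every gradient in the first $T$ rounds equals $-\epsilon$. Since $\epsilon^2\asymp T^{a-1}$, this settles the case $b\le a$.

Let $b>a$. Then $m_t\to\infty$, $\theta_t\to0$ and $m_t/m_{t+1}=1-o(\theta_t)$. Put $r_t=u_t/(m_t\epsilon)$ and $\hat d_t=d_t/\epsilon$. By (2),
$$r_{t+1}=\frac{m_t}{m_{t+1}}(1-\theta_t)(r_t-\theta_t\hat d_t),\qquad v_{t+1}-v_t=\alpha_t\epsilon(r_t-\theta_t\hat d_t).\tag{18}$$
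On $f_0$ we have $\hat d_t=-1$, so $r_{T_1}=1+o(1)$ at $T_1=\lceil T/2\rceil$. Let $\bar x=w_{T_1}+H\gamma_0\epsilon$ for that run. Define $f=f_0+W$, where
$$W(x)=\frac{m_T\epsilon^2}{100}\Big(1-\cos\frac{(x-\bar x)_+}{\sqrt{m_T}\,\epsilon}\Big).$$
The added ripple does not affect the rounds before $T_1$, and $f$ satisfies the stated bounds.

Consider $T_1\le t\le T$, as long as $|r_t|\le2$. Because $\alpha_t\sqrt{m_T}\to0$,
$$\hat d_t=W'(v_t)/\epsilon-1+o(1),\qquad\theta_t\hat d_t^{\,2}=O(\alpha_t)=o(1).$$
Let $e_t=\frac12r_t^2+W(v_t)/(m_t\epsilon^2)$. Substituting in (18), the terms containing $W'$ cancel, and
$$e_{t+1}-e_t=\theta_t\big(r_t-r_t^2+o(1)\big),\qquad r_{t+1}-r_t=o(1).$$

Since $m_T/m_t\le2$, we have $0\le e_t-\frac12r_t^2\le0.04$. While $r_t>0$, the value $e_t$ therefore increases when it lies in $[0.25,0.3]$ and decreases when it lies in $[0.9,1]$. It starts at $\frac12+o(1)$. By induction, $e_t\in[0.25,1]$ and $r_t\in[\frac12,\frac32]$ up to round $T$.

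Thus $v_t$ advances by between $\alpha_t\epsilon/3$ and $2\alpha_t\epsilon$ per round, and all visited points stay below $3/\epsilon$. One round covers a vanishing fraction of a period of $W$, while the number of periods covered is of order $A_T/\sqrt{m_T}\to\infty$. A constant fraction of the rounds therefore have $|f'(w_t)|\ge\sqrt{m_T}\,\epsilon/400$. Since $m_T\epsilon^2\asymp T^{b-1}$, the claim follows. ∎

Momentum beyond the threshold thus has a cost. For $1/2<a\le2/3$, the best choice of $b$ is just above $2-2a$, and the rate exponent then approaches $2a-1$.

### 5.2 Convex Problems

The next bound adapts the averaging argument of [16, 17] to the biased and unbounded gradients of Lemma 1. The client losses need not be convex.

**Proposition 1.** *Consider an admissible problem in which $f$ is convex and has a minimizer $w^*$. Under (1) and (11), $\mathbb Ef(v_T)-f(w^*)=O(1/\Gamma_T)$.*

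*Proof.* Normalize $f(w^*)=0$ and let $\Psi_t=\frac12\|z_t-w^*\|^2+A_tf(v_t)$. Under (11),
$$\alpha_t(z_t-w^*)=\alpha_t(w_t-w^*)+A_t(w_t-v_t).$$
Convexity then gives $\alpha_t\langle\nabla f(w_t),z_t-w^*\rangle\ge A_{t+1}f(w_t)-A_tf(v_t)$.

Since $A_{t+1}(v_{t+1}-w_t)=-\alpha_t^2d_t$, smoothness and Lemma 1 give $A_{t+1}\mathbb E_tf(v_{t+1})\le A_{t+1}f(w_t)+C\alpha_t^2[w_t]^2$. Expanding $\|z_{t+1}-w^*\|^2$ and using that $w_t$ is a convex combination of $z_0,\dots,z_t$, we obtain
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+C\alpha_t^2\Big(1+\max_{s\le t}\mathbb E\Psi_s\Big).$$
By (1), $\mathbb E\Psi_t$ is bounded. ∎

With $\gamma_t=1/(\sqrt{t+1}\log(t+2))$, a single algorithm converges on every admissible problem and has error $O(T^{-1/2}\log T)$ on the convex ones.

Power-law steps with constant momentum cannot do both. Convergence on all problems forces $a>2/3$. Now take a Huber loss of slope $1/(4A_T)$, starting at distance $1$ from its minimizer. The iterates travel at most $1/4$ in $T$ rounds, so the error is at least $1/(8A_T)$ for large $T$. This decays more slowly than $T^{-1/3}$.

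## 6 Conclusions

Under the assumptions of Huo et al., Robbins–Monro step sizes do not guarantee that FedAvg converges, and constant server momentum does not change this. Momentum with growing memory gives the guarantee for every such sequence. For power-law schedules we found the exact threshold and, for exponents below one, the exact worst-case rate.

The results have three limits. The counterexample uses client losses that are unbounded below, which for FedAvg is unavoidable by [5]. The non-convex guarantees concern best or averaged gradient norms, not the last iterate. Finally, the best non-convex rate exponent over power-law schedules remains $1/3$. What momentum provides is the full Robbins–Monro range of step sizes, together with the faster convex rates that this range allows.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

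[2] Z. Huo, Q. Yang, B. Gu, L. Carin, H. Huang. Faster on-device training using new federated momentum algorithm. arXiv:2002.02090, 2020.

[3] H. Robbins, S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.

[4] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

[6] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.

[7] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.

[8] A. Alacaoglu, Y. Malitsky, S. J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.

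[9] A. Fazla, E. C. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[10] A. Upadhyay, A. Fazla, A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum–Gladyshev noise. arXiv:2605.15314, 2026.

[11] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

[12] T.-M. H. Hsu, H. Qi, M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.

[13] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

[14] T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

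[15] R. Zaccone, S. P. Karimireddy, C. Masone. On the limits of momentum in decentralized and federated optimization. arXiv:2511.20168, 2025.

[16] Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 2015.

[17] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[18] A. Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

[19] S. Gadat, F. Panloup, S. Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 2018.

[20] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914, 2021.

[21] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[22] E. Hille. Non-oscillation theorems. *Transactions of the American Mathematical Society*, 1948.
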